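\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\keys}{\mathit{keys}}
\newcommand{\rand}{\mathit{rand}}
\newcommand{\broadcast}{\mathit{broadcast}}
\newcommand{\rr}{\mathit{rr}}
\newcommand{\lang}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Epistemic Abstraction for Dining Cryptographers-based Protocols on 2-Connected Key Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper gives a short, self-contained proof of a theorem of Al-Bataineh and van der Meyden: the rounds of the Dining Cryptographers protocol in a program may be replaced by calls to a trusted third party, without changing the truth of formulas in the logic of knowledge. Here neither the formulas nor the surrounding program may use the internal variables of a round. The proof treats the whole program at once, and needs no composition of bisimulations and no linear algebra. It assumes that deleting any one agent leaves the key sharing graph connected. The original statement omits this assumption, and is shown to fail on every graph that violates it.
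\end{abstract}

\section{Introduction}

A protocol built on a cryptographic primitive is easier to verify once the primitive has been replaced by an ideal version of itself. When the specification concerns what agents know, the replacement needs care, since it changes what they observe. Al-Bataineh and van der Meyden \cite{AM} justified such a replacement for Chaum's Dining Cryptographers protocol \cite{chaum}. Their main theorem says that a program containing any number of rounds of this protocol is bisimilar to the program in which a trusted third party computes the result of each round. In particular, nested knowledge is preserved. They used this to speed up epistemic model checking, in some cases by orders of magnitude.

Their proof follows the program step by step. It constructs one bisimulation for a round of the protocol and another for an ordinary action, and composes these by induction. The first construction depends on a lemma quoted from Chaum, whose argument computes the rank of an incidence matrix.

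We give a more direct proof, which starts from complete executions. Since the keys cancel, an execution splits into two independent parts: a table of keys, and a \emph{history} recording the variables that are not internal to the rounds. The concrete and abstract programs have the same histories, so we relate executions with equal histories. It remains only to show that an agent cannot use the announcements to rule out a history. For this we flip keys along paths that avoid the agent. The history stays fixed as we do so, and hence the rounds do not interfere with each other, even when later messages depend on earlier results.

One hypothesis has to be made explicit. The statement in \cite{AM} puts no condition on the key sharing graph,\footnote{Our comments on \cite{AM}, and the numbers of its results, refer to the arXiv version.} but some condition is needed: with no keys at all, the agents announce their messages in the clear. We assume that deleting any one agent leaves the graph connected, as holds for rings and complete graphs. We also show that the statement is false for every other graph. Thus we prove the theorem for exactly the graphs on which it is true, with its other hypotheses and both its conclusions unchanged.

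Sections~\ref{sec:logic} and~\ref{sec:programs} recall the logic and the programming language. Section~\ref{sec:dc} describes the protocol and Section~\ref{sec:dca} its abstraction. The theorem is stated and proved in Section~\ref{sec:proof}, and Section~\ref{sec:nec} shows that the condition on the graph is necessary. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:concl} concludes.

\section{Epistemic Logic and Bisimulations}\label{sec:logic}

A \emph{Kripke structure} has a set of agents, a set of boolean variables, a set of worlds, and an equivalence relation $\sim_i$ on worlds for each agent $i$. Each world gives a value to each variable. A variable of the structure is \emph{local to $i$} if it is constant on every class of $\sim_i$.

The language $\lang_{(V,\Agt)}$ is built from the variables in $V$ using boolean connectives and operators $K_i$ for $i\in\Agt$. The formula $K_i\phi$ holds at $u$ when $\phi$ holds at every $v$ with $u\sim_i v$. By $M\models\phi$ we mean that $\phi$ holds at all worlds of $M$.

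Let $M$ and $N$ be structures whose variables include $V$ and whose agents include $\Agt$. We write $M\approx_{V,\Agt}N$ if there is a relation $R$ between their worlds such that, for all $i\in\Agt$:
\begin{enumerate}
\item \textbf{Totality:} every world of either structure is related to a world of the other;
\item \textbf{Atoms:} related worlds agree on $V$;
\item \textbf{Forth:} if $u\,R\,u'$ and $u\sim_i v$, then $v\,R\,v'$ for some $v'$ with $u'\sim_i v'$;
\item \textbf{Back:} if $u\,R\,u'$ and $u'\sim_i v'$, then $v\,R\,v'$ for some $v$ with $u\sim_i v$.
\end{enumerate}
In that case $M\models\phi$ iff $N\models\phi$, for all $\phi\in\lang_{(V,\Agt)}$. This is the standard invariance of modal formulas under bisimulation \cite{BRV}.

\section{Programs and their Semantics}\label{sec:programs}

We use the language of \cite{AM}. Agent $i$'s variable $x$ is written $i.x$. For a boolean expression $f$, we write $i.f$ for the expression in which unqualified variable names are taken to be $i$'s. A \emph{program} is a finite sequence of steps, each a set of atomic actions performed simultaneously. The table lists the atomic actions, the variables that each \emph{shows} to agents, and the \emph{equation} that it imposes.

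\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|l|l|l|l|}
\hline
action & $i$ reads & writes & shows & equation\\
\hline
$i: x:=f$ & variables of $i.f$ & $i.x$ & $i.x$ to $i$ & $i.x=i.f$\\
$i: \rand(x)$ & nothing & $i.x$ & $i.x$ to $i$ & none\\
$i: f\rightarrow j.x$ & variables of $i.f$ & $j.x$ & $j.x$ to $j$ & $j.x=i.f$\\
$i: \broadcast(x)$ & $i.x$ & nothing & $i.x$ to all & none\\
\hline
\end{tabular}
\end{center}

A program $P$ is \emph{enabled} at a structure $M$ if
\begin{description}
\item[(E1)] it writes no variable of $M$, and writes no variable twice; and
\item[(E2)] whenever an agent reads a variable, that variable is local to the agent in $M$ or was shown to the agent at an earlier step.
\end{description}
Running $P$ then produces a structure $M[P]$. A world of $M[P]$ consists of a world of $M$, called its initial world, together with values for the variables written by $P$, such that all equations of $P$ hold. Two worlds are related by $\sim_i$ when their initial worlds are so related and they agree on every variable that $P$ shows to $i$.

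These are the definitions of \cite{AM}, unfolded. There, enabledness refers to some choice of initially observable local variables, and nothing is lost by choosing all of them. Each step then extends the worlds in all ways permitted by its equations, and refines $\sim_i$ by the variables it shows to $i$. As no value is overwritten, the steps together yield the structure just described.

\section{The Dining Cryptographers Protocol}\label{sec:dc}

Fix a finite set $\Agt$ of agents and a directed \emph{key sharing graph} $G=(\Agt,E)$ without loops. Let $\keys(i)$ be the set of edges incident on $i$. The direction of an edge only determines who generates its key, and we ignore it when speaking of paths. We write $G-i$ for $G$ with $i$ and its incident edges deleted, and call a graph connected if any two of its vertices are joined by a path.

Each agent $i$ has a message, given by an expression $i.m$. In a round $DC(m)$, all agents $i\in\Agt$ perform the following steps in parallel:
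\begin{enumerate}
\item $i:\rand(k_e)$, for each edge $e=(i,j)$;
\item $i:k_e\rightarrow j.k_e$, for each edge $e=(i,j)$;
\item $i:b:=m\oplus\bigoplus_{e\in\keys(i)}k_e$;
\item $i:\broadcast(b)$;
\item $i:\rr:=\bigoplus_{j\in\Agt}j.b$.
\end{enumerate}
Here $\oplus$ is exclusive-or. The two copies of a key are equal, and we write $k_e$ for their common value. The \emph{announcements} are then
\begin{equation}\label{eq:b}
j.b=j.m\oplus\bigoplus_{e\in\keys(j)}k_e\qquad(j\in\Agt).
\end{equation}
Each key occurs in exactly two announcements. So, given (\ref{eq:b}), the equations of the last step are equivalent to
\begin{equation}\label{eq:rr}
i.\rr=\bigoplus_{j\in\Agt}j.m\qquad(i\in\Agt).
\end{equation}

\section{The Trusted Third Party Abstraction}\label{sec:dca}

The abstract round $DC^a(m)$ uses a further agent $T\notin\Agt$ in place of the keys.\footnote{If $T$ is not an agent of the initial structure, add it with any equivalence relation. The choice plays no role.} Its steps are:
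\begin{enumerate}
\item $i:m\rightarrow T.x_i$, for each $i\in\Agt$;
\item $T:y:=\bigoplus_{i\in\Agt}x_i$;
\item $T:\broadcast(y)$;
\item $i:\rr:=T.y$, for each $i\in\Agt$.
\end{enumerate}
Given the equations of the first two steps, those of the last step are again equivalent to (\ref{eq:rr}).

We call the variables $i.k_e$, $i.b$, $T.x_i$ and $T.y$ \emph{internal}. In a program with several rounds, each round has its own fresh internal variables and its own fresh result variables $i.\rr$.

\section{Proof of the Abstraction Theorem}\label{sec:proof}

The following is Theorem~2 of \cite{AM}, with the condition on $G$ supplied. For three or more agents the condition says that $G$ is 2-connected, and for fewer it always holds.

\begin{theorem}\label{thm:main}
Suppose that $G-i$ is connected for every $i\in\Agt$, and that $M\approx_{V,\Agt}M^a$. Consider
\begin{align*}
P&=Q_1;DC(m_1);Q_2;\ldots;DC(m_n);Q_{n+1},\\
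P^a&=Q_1;DC^a(m_1);Q_2;\ldots;DC^a(m_n);Q_{n+1},
\end{align*}
where the programs $Q_r$ involve only agents in $\Agt$. Let $V'$ consist of the variables written by the $Q_r$ and the result variables of all rounds, and suppose that every variable read by a $Q_r$ or occurring in a message is in $V\cup V'$. If $P$ is enabled at $M$ and $P^a$ writes no variable of $M^a$, then $P^a$ is enabled at $M^a$ and
\[
M[P]\approx_{V\cup V',\Agt}M^a[P^a].
\]
\end{theorem}

\begin{proof}
Let $R$ witness $M\approx_{V,\Agt}M^a$, and put $U=V\cup V'$. Neither program writes a variable of $V$, so by freshness no internal variable is in $U$.

\medskip\noindent
\emph{Enabledness.} Condition (E1) for $P^a$ follows from the hypothesis on $P^a$, freshness, and (E1) for $P$. For (E2), each abstract round shows its internal variables to their readers before they are read. Every other read is of a variable in $U$ and occurs also in $P$, after the same variables of $U$ have been shown to the reader. Finally, a variable of $U$ that is local to $i$ in $M$ lies in $V$, and is local to $i$ in $M^a$: by Totality and Back, any pair $u'\sim_i v'$ in $M^a$ is matched under $R$ by a pair $u\sim_i v$ in $M$.

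\medskip\noindent
\emph{The relation.} Call $s:U\to\{0,1\}$ a \emph{history} if it satisfies the equations of all the $Q_r$, and (\ref{eq:rr}) for every round. The remaining equations of either program merely define its internal variables, leaving one free bit per edge and round in the case of $P$. Hence:
\begin{itemize}
\item the worlds of $M^a[P^a]$ are the pairs $(u',s)$, where $u'$ is a world of $M^a$ and $s$ is a history agreeing with $u'$ on $V$;
\item the worlds of $M[P]$ are the triples $(u,s,\kappa)$, where $u$ is a world of $M$, $s$ is a history agreeing with $u$ on $V$, and $\kappa:\{1,\ldots,n\}\times E\to\{0,1\}$ is an \emph{arbitrary} table of keys.
\end{itemize}
Relate $(u,s,\kappa)$ to $(u',s)$ whenever $u\,R\,u'$. Atoms holds by construction. Worlds related by $R$ agree on $V$, and so admit the same histories; this gives Totality.

Fix $i\in\Agt$. Both programs show $i$ the same variables of $U$, and we write $s\equiv_i t$ when two histories agree on these. The only other variables that $P^a$ shows to $i$ are the $T.y$, which duplicate the $i.\rr$. Thus
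\begin{align}
(u',s)\sim_i(v',t)\ &\text{ iff }\ u'\sim_i v'\text{ and }s\equiv_i t;\label{eq:sima}\\
(u,s,\kappa)\sim_i(v,t,\lambda)\ &\text{ iff }\ u\sim_i v,\ s\equiv_i t,\text{ and the two worlds agree}\notag\\
&\phantom{\text{ iff }}\ \text{on all of $i$'s keys and all announcements.}\label{eq:simc}
\end{align}

\noindent
\emph{Forth.} Let $u\,R\,u'$ and $(u,s,\kappa)\sim_i(v,t,\lambda)$. Choose $v'$ with $u'\sim_i v'$ and $v\,R\,v'$. By (\ref{eq:sima}) and (\ref{eq:simc}), the world $(v',t)$ is as required.

\medskip\noindent
\emph{Back.} Let $(u,s,\kappa)$ be related to $(u',s)$, and let $(u',s)\sim_i(v',t)$, so that $s\equiv_i t$. Choose $v$ with $u\sim_i v$ and $v\,R\,v'$. For every table $\lambda$, the triple $(v,t,\lambda)$ is a world related to $(v',t)$. Start with $\lambda=\kappa$. Then all of the conditions in (\ref{eq:simc}) hold, except that some announcements may differ. We correct them.

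Consider a round, with messages $j.m$. By (\ref{eq:b}), the agents whose announcements differ are those in
\[
D=\{j\in\Agt : s(j.m)\neq t(j.m)\}.
\]
We have $i\notin D$, because by (E2) each variable of $i.m$ is local to $i$ in $M$ or shown to $i$, and $u\sim_i v$ and $s\equiv_i t$. Also $|D|$ is even, by (\ref{eq:rr}) and $s(i.\rr)=t(i.\rr)$.

Split $D$ into pairs. For each pair in turn, take a path joining its members in $G-i$, and flip this round's keys in $\lambda$ along the path. An interior vertex has two of its keys flipped, so only the announcements of the two endpoints change. This corrects every announcement of the round. It changes no key of $i$ and, since $t$ is fixed, nothing in any other round. Doing this for each round gives $(u,s,\kappa)\sim_i(v,t,\lambda)$. \qed
\end{proof}

Under the hypotheses of the theorem, it follows that $M[P]\models\phi$ iff $M^a[P^a]\models\phi$ for every $\phi\in\lang_{(V\cup V',\Agt)}$. The case of one round and empty $Q_r$ gives Theorem~1 of \cite{AM}, under the same condition on $G$.

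\section{Necessity of the Connectivity Condition}\label{sec:nec}

Connectivity was used only to find the paths. The next result shows that it cannot be weakened.

\begin{proposition}
If $G-i$ is disconnected for some $i\in\Agt$, then there is a one-round instance on $G$ that satisfies all other hypotheses of Theorem~\ref{thm:main}, but for which $M[P]\approx_{V\cup V',\Agt}M^a[P^a]$ fails.
\end{proposition}

\begin{proof}
Take the messages $j.m$ to be variables, and let $V$ be the set of these. Let $M=M^a$ have all assignments to $V$ as worlds, with $\sim_j$ given by agreement on $j.m$. Put $P=DC(m)$ and $P^a=DC^a(m)$. Let $C$ be a component of $G-i$, and let $\phi=\bigoplus_{j\in C}j.m$.

Sum (\ref{eq:b}) over $j\in C$. Keys within $C$ cancel, and every other key that occurs is shared with $i$. So the announcements and $i$'s keys determine $\phi$, and $M[P]\models K_i\phi\vee K_i\neg\phi$.

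Now choose $j\in C$ and $l\notin C\cup\{i\}$. In $M^a[P^a]$, agent $i$ cannot distinguish the world where all messages are $0$ from the world where just $j.m$ and $l.m$ are $1$. These worlds disagree on $\phi$, so $K_i\phi\vee K_i\neg\phi$ fails at both. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The theorem and its framework are due to Al-Bataineh and van der Meyden \cite{AM}, and theirs is the only earlier proof of it that we know. We keep their idea of a relation that ignores the keys, and (\ref{eq:sima}) and (\ref{eq:simc}) are whole-program counterparts of their Lemmas~2 and~3. The saving comes from separating histories from keys before defining the relation. The surrounding code then contributes the same equations to both sides, so the bisimulation for ordinary actions (their Lemma~5) and the induction composing the bisimulations both disappear. Related worlds carry the same history, so the calculations that transfer the parity of the messages across $R$, in each of the three clauses of their Theorem~1, disappear as well. We have also included the argument for enabledness, which \cite{AM} leaves to the reader.

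The cancellation of keys, and the fact that a connected set of agents reveals only the parity of its messages, are due to Chaum \cite[Section~1.4]{chaum}. His proof uses the rank of the incidence matrix to count the key assignments consistent with given announcements. Lemma~4 of \cite{AM} quotes the existence of such an assignment, leaving out Chaum's connectivity assumption. We construct the assignment directly. The device of pairing vertices and adding paths modulo two is not new: it is the standard construction of an edge set with prescribed odd-degree vertices, familiar from the Chinese postman problem \cite{EJ}.

Viewing a complete execution as one assignment to variables is also an established technique. Van der Meyden \cite{meyden} unfolds straight-line programs in this way, and then uses conditional independence to remove variables before model checking a given epistemic formula.

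Other proofs about the Dining Cryptographers use different notions of correctness. Morgan \cite{morgan} derives the protocol by ignorance-preserving refinement, and McIver and Morgan \cite{MM} extend that approach to arbitrarily many diners. Hong, Lin, Majumdar and R\"ummer \cite{HLMR} verify anonymity on rings of every size by probabilistic bisimulation. Our proof does not rely on these results.

\section{Conclusion}\label{sec:concl}

We have proved the abstraction theorem for all key sharing graphs that remain connected when any one agent is deleted, and shown that it holds for no others. The proof rests on two facts: the history of an execution does not depend on its keys, and flipping the keys on a path changes only the announcements at its ends. Like the original theorem, it concerns the non-probabilistic knowledge of individual agents who follow the protocol. Collusion and disruption are outside its scope.

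\end{document}
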